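# The Price of Never Penalizing a Correct Answer in Prediction-Powered LLM Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered methods such as PULSE lower the cost of evaluating large language models (LLMs) by refitting a low-rank predictor to the scores they observe. Their estimates are unbiased but need not be *monotone*: replacing a wrong answer by a correct one can lower a model's estimate. We determine, up to logarithmic factors, the worst-case number of evaluations needed to rule this out.

Suppose that scores are binary and that a sequential doubly robust estimator attains root mean squared error $\epsilon\in[1/N,1/\sqrt N]$ with $N$ evaluations on some family of models. If it samples uniformly and reads at most half of the benchmark, then a monotone, exactly unbiased estimator attains the same error with $O(N\log N)$ evaluations. Under uniform sampling, this overhead cannot be reduced to a constant. If it chooses its examples adaptively, then $O(\sqrt N/\epsilon)$ evaluations suffice. In this case $\Omega(\sqrt{N/\log N}/\epsilon)$ can be necessary for every monotone procedure that is unbiased or gives valid confidence intervals, even on noiseless low-rank scores.

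The upper bounds come from a new estimator. For fixed example factors and growing budget, it also retains the variance reduction of the best low-rank prediction. It is not computationally efficient in general, and we prove an exponential lower bound on the number of refits for methods that treat the predictor as a black box.

## 1 Introduction

Comparing LLMs on a benchmark requires many expensive calls. Much of this cost can be avoided, because the model–example score matrix is often close to low rank and its missing entries can be predicted [2]. The PULSE algorithm of Tolochinsky, Tenzer and Romano [1] uses such predictions safely. It refits a logistic low-rank model as scores arrive and corrects the predictions with a doubly robust estimator [3, 4]. Each one-step estimate is unbiased regardless of prediction quality. The authors propose adaptive selection of examples as a next step.

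Refitting gives up a basic property of the sample mean. Consider a rank-one model whose example factors $v_j$ equal $+1$ on half of a very large benchmark and $-1$ on the rest. Run the estimator of [1] for $K$ steps, with its weight $\lambda$ held at $1$ and a single refit after the first evaluation. Suppose that $v_{j_1}=1$. The refitted predictions are $\frac12+\delta v_j$ after a correct answer and $\frac12-\delta v_j$ after a wrong one, for some $\delta>0$. As the benchmark grows, the effect of turning that answer from wrong to correct tends to

$$\frac1K\Big(1-2\delta\sum_{t=2}^K v_{j_t}\Big).$$

For large $K$, this is negative about half of the time. A model can therefore lose a comparison because it answered a question correctly.

In this work, we ask how far the guarantees of [1] can be strengthened to exclude this outcome. Under a monotone selection rule, no provider can gain by deliberately failing examples, even if it knows the evaluator's random seed. Freezing the predictions achieves monotonicity, but forgoes learning from the evaluated model's own scores. The question is how much of that learning can be kept.

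Our main contributions are as follows:

- We construct a monotone, exactly unbiased estimator with monotone finite-sample confidence intervals (CIs) (Section 3). Given rank-$r$ example factors and $K$ evaluations, its variance is at most $(1+\gamma)v/K+O_\gamma(r\log K/K^2)$ for any fixed $\gamma>0$. Here $v$ is the smallest residual variance in the low-rank class. The estimator yields a monotone algorithm for best-model identification.

- We show that every sequential estimator of the form used in [1] has a monotone counterpart (Section 3). For budget $N$ and error $\epsilon\ge1/N$, the counterpart needs $O(\sqrt N/\epsilon)$ evaluations. It needs only $O(N\log N)$ if the original samples uniformly and reads at most half of the benchmark.

- We prove lower bounds for monotone procedures that are unbiased or valid (Section 4). They show that the first budget above is optimal up to $\sqrt{\log N}$, and that under uniform sampling the second cannot be $O(N)$. In particular, there are two-model comparisons that can be certified with $O(N)$ calls, but require $\Omega(N^{3/2}/\sqrt{\log N})$ calls from any monotone rule.

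## 2 Problem Formulation and Related Work

Let $S\in\{0,1\}^{m\times n}$ hold the scores of $m$ models on $n$ examples. We mostly consider a single row $y\in\{0,1\}^n$ and write $\mu(y)=\frac1n\sum_jy_j$. A *procedure with budget $K$* draws a random seed and reads at most $K$ entries, possibly adaptively. It is *uniform* if the entries it reads do not depend on the scores and each is read with probability at most $K/n$. The letters $c,C$ denote positive absolute constants that may change from line to line, and a subscript indicates dependence on a parameter.

An estimator is *monotone* if, for every seed, its output is nondecreasing in each $y_j$. An interval is monotone if both endpoints are. A selection rule is monotone if, for every seed, the selected model remains selected when entries of its row are raised.

For a family $\mathcal Y$ of rows, we call a procedure *$\epsilon$-accurate on $\mathcal Y$* if it is one of the following:

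- an estimator that is unbiased on **every** row and has variance at most $\epsilon^2$ on $\mathcal Y$;
- an interval that covers $\mu(y)$ with probability at least $0.99$ on **every** row, and has length at most $\epsilon$ with probability at least $0.99$ on each row of $\mathcal Y$.

As in [1], validity must not depend on any structure in the scores.

Our point of comparison is a *sequential estimator with budget $N$*. At step $t$, it uses past data to choose a distribution $q^t$ on the unobserved examples and a prediction $p^t\in[0,1]^n$ that agrees with the observed scores. It draws $j_t\sim q^t$ and forms

$$\hat\theta_t=\mu(p^t)+\frac{y_{j_t}-p^t_{j_t}}{n\,q^t_{j_t}}.$$

Its output is $\sum_{t\le N}\alpha_t\hat\theta_t$, for fixed nonnegative weights that sum to one. Whenever $\alpha_t>0$, every unobserved example must have positive probability, so that $\hat\theta_t$ is conditionally unbiased. Steps with $\alpha_t=0$ serve as a warm-up. The single-example estimator of [1] has uniform $q^t$, equal weights, and $p^t=\lambda^t\hat S^t$ on the unobserved examples. We hold any side information, including other models' scores, fixed.

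### Related Work

Our work is closest to [1]. FAQ [6] and Pro-Active Inference [7] use sequential estimators with adaptive $q^t$, with and without replacement respectively. Cross-prediction [5] and CollabEval [8] fit the predictor on held-out folds. These methods address bias and coverage. They do not impose monotonicity in the scores. Isotonic calibration [12] imposes a different condition, namely monotonicity in the prediction.

In psychometrics, Hooker, Finkelman and Schwartzman [9] observed that a correct answer can lower an ability estimate in multidimensional item response models; see also [10]. Their target is a latent parameter of an assumed model, whereas ours is the mean of an arbitrary row. Survey calibration with bounded weights [11] can avoid negative weights, but is generally biased in finite samples. Monotonicity for each realization is also central to truthful bandit mechanisms [13]. We are not aware of earlier upper or lower bounds on its cost in prediction-powered estimation.

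Several of our tools are borrowed. The estimator combines cross-fitting [5] with a smoothed version of Lipschitz extension by upper and lower envelopes [15]. Its analysis uses a PAC-Bayesian change of measure [16]. The packing argument for Theorem 2 adapts that of Benedek and Itai [17]. The black-box bound in Theorem 4(c) follows the strategy that Steinke and Steinke [14] use for differential privacy.

## 3 Method

We replace the fitted predictor by a correction term with two properties. No single score can move it much, and a symmetry forces its expectation to be zero.

### Step 1: Fixing a dictionary of predictions

Fix $\beta\in(0,1/4]$ and a budget $K\ge\beta^{-2}$. A *dictionary* is a finite set $\mathcal P\subset[0,1]^n$ with weights $w(p)\in(0,1]$. Write $\ell_y(p)=\frac1n\sum_j(y_j-p_j)^2$. We require

$$\sum_{p\in\mathcal P}w(p)\,e^{-\beta^8K\ell_y(p)/16}\le1\quad\text{for every row }y.\tag{1}$$

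This holds whenever the weights sum to at most one. The quality of the dictionary on a row is measured by

$$D(y)=\min_{p\in\mathcal P}\big\{K\ell_y(p)+\log(1/w(p))\big\}.$$

### Step 2: Estimating mean accuracies and constructing monotone CIs

Draw $K$ indices independently and uniformly. Split them into a list $B$ of length $\lceil\beta^2K\rceil$ and a list $A$ containing the rest. For a vector $x$, let $x(A)=\sum_{j\in A}x_j$, counting repetitions. Let $L_B(p)=\sum_{j\in B}(y_j-p_j)^2$ and $\tau=4\beta^{-5}$. For another list $A'$ of the same length as $A$, define

$$\Phi(A,A';B)=\tau\log\sum_{p\in\mathcal P}w(p)\exp\Big(\frac{p(A')-p(A)-\frac12L_B(p)}{\tau}\Big).$$

Our estimator is

$$\hat\mu=\frac{F(A;B)+F(B;A)}K,\qquad F(A;B)=y(A)+\tfrac12\,\mathbb E_{A'}\big[\Phi(A,A';B)-\Phi(A',A;B)\big].\tag{2}$$

The expectation is over an independent uniform list $A'$. No scores on $A'$ are used, so it costs no LLM calls. If the dictionary contains a single prediction, (2) is the usual prediction-powered estimator.

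**Lemma 1.** *The estimator (2) is unbiased on every row. Raising one score from $0$ to $1$ increases $K\hat\mu$ by between $1/2$ and $3/2$ for each time that example was drawn.*

The next theorem shows that this restriction is compatible with learning the best prediction.

**Theorem 1.** *Under (1), the following hold for every row $y$.*

*(i) For every $p\in\mathcal P$,*
$$\operatorname{Var}(\hat\mu)\le(1+10\beta)\frac{\ell_y(p)}K+C_\beta\frac{\log(1/w(p))}{K^2}.$$

*(ii) For every $t>0$,*
$$P\big(|\hat\mu-\mu(y)|\ge t\big)\le2\exp\Big(-\frac{c_\beta K^2t^2}{D(y)+Kt}\Big).$$

*(iii) For every $\delta\in(0,1)$, the same data give a monotone interval with coverage at least $1-\delta$. Its expected length is at most $C_\beta(\sqrt{xD(y)}+x)/K$, where $x=\log(3/\delta)$.*

The interval in (iii) needs no prior bound on the residual variance. To specialize the theorem to the low-rank model of [1], fix example factors $v_1,\dots,v_n\in\mathbb R^r$ and let $\sigma$ be the logistic function. For $j$ uniform on $[n]$, define

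$$v(y)=\inf_{u\in\mathbb R^r,\ \lambda\in[0,1]}\operatorname{Var}_j\big(y_j-\lambda\sigma(u^\top v_j)\big).$$

**Corollary 1.** *There is a dictionary, depending only on the factors and on $K$, for which every row satisfies $D(y)\le Kv(y)+Cr\log K$ and*
$$\operatorname{Var}(\hat\mu)\le(1+10\beta)\frac{v(y)}K+C_\beta\frac{r\log K}{K^2}.$$

Suppose that some low-rank prediction has correlation $\rho$ with the scores and regression slope in $[0,1]$. Then $v(y)\le(1-\rho^2)\operatorname{Var}_j(y_j)$. The factor $1-\rho^2$ that motivates [1] is therefore compatible with monotonicity, up to an arbitrarily small relative loss and a second-order term.

### Step 3: Converting an arbitrary sequential estimator

A particular fitting routine may exploit structure that the rank does not capture. The next result applies to any routine and any sampling policy.

**Theorem 2.** *Let $N\ge2$ and $1/N\le\epsilon\le1$. Suppose that a sequential estimator with budget $N$ has variance at most $\epsilon^2$ on $\mathcal Y$. Then there are a uniform monotone estimator and a uniform monotone interval, both $\epsilon$-accurate on $\mathcal Y$, with budget*

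*(a) $K\le C\sqrt N/\epsilon$ in general;*

*(b) $K\le CN\log N$ if every $q^t$ is uniform and $N\le n/2$.*

The sample mean needs on the order of $1/\epsilon^2$ evaluations in the worst case. Thus, if the sequential estimator saves a factor $s=1/(N\epsilon^2)$, part (a) preserves a factor of order $\sqrt s$. Part (b) preserves all of the saving up to a logarithm.

### Putting it all together

To select a model, we combine Corollary 1, at $\beta=1/4$, with sequential halving [18].

**Algorithm 1 (monotone best-model identification).** Let $T$ be the total budget and $R=\lceil\log_2m\rceil$. Start with all models, and repeat the following for $R$ rounds.

1. If $m'$ models remain, compute (2) for each, using fresh draws and $K=\lfloor T/(Rm')\rfloor$.
2. Keep the $\lceil m'/2\rceil$ models with the largest estimates, breaking ties by index.

Return the remaining model $\hat i$.

**Theorem 3.** *Suppose that $m\ge2$, $T\ge16mR$, and the best model $i^*$ is unique. Let $\Delta_i$ be the gap between model $i$ and $i^*$, and set*
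$$H_1=\sum_{i\ne i^*}\Delta_i^{-2},\qquad \tilde H=\sum_{i\ne i^*}\Delta_i^{-1},\qquad v=\max_iv(S_i).$$
*Algorithm 1 is monotone, and*
$$P(\hat i\ne i^*)\le16R\exp\Big(-c\min\Big\{\frac{T}{RvH_1},\ \frac{T}{R\tilde H},\ \frac{T^2}{R^2\tilde H^2\,r\log T}\Big\}\Big).$$

The first term reflects the quality of the best predictions, and the last reflects the cost of learning them. The guarantee in [1, Theorem 2] requires an exploration parameter that is small enough relative to $T/H_1$. Algorithm 1 needs no knowledge of $H_1$ or $v$.

## 4 Lower Bounds

Unbiasedness alone lets an estimator rely heavily on a few informative examples. Monotonicity removes this freedom: a valid monotone procedure must keep working when those examples are overwritten.

**Lemma 2.** *Consider a monotone procedure that is $\epsilon$-accurate on $\mathcal Y$, and fix a threshold $\mu_0$. Let $\psi$ indicate that its estimate, or its lower endpoint, exceeds $\mu_0$. Suppose that*
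$$y\in\mathcal Y,\qquad y^+\ge y,\qquad \mu(y^+)-\mu(y)\le\epsilon,\qquad |\mu(y)-\mu_0|>110\epsilon.$$
*When run on $y^+$, the test $\psi$ equals $\mathbf 1\{\mu(y)>\mu_0\}$ with probability at least $0.98$.*

The row $y^+$ need not belong to $\mathcal Y$, and this is the source of all three bounds below.

We say that $\mathcal Y$ is *noiseless of rank $r$* if, for some known factors $v_j\in\mathbb R^r$, each of its rows has the form $y_j=\mathbf 1\{u^\top v_j>0\}$. The logistic model fits such rows arbitrarily well. A *fitting routine* maps a labeled set of examples to a vector of predictions. A *wrapper* is a procedure whose only side information is oracle access to a routine, which it may call on real or invented labels. We require a wrapper to be monotone, and unbiased or valid, for every routine.

**Theorem 4.** *The following hold for all sufficiently large $N$, with a suitable benchmark size $n$ in each case.*

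*(a) (Adaptive examples.) Let $1/N\le\epsilon\le1/\sqrt N$. There is a noiseless family $\mathcal Y$ of rank at most $N$ on which a sequential estimator with budget $N$ has zero variance. Every monotone procedure that is $\epsilon$-accurate on $\mathcal Y$, adaptive or not, has budget*
$$K\ge\frac c\epsilon\sqrt{\frac N{\log N}}.$$

*(b) (Uniform examples.) Let $\epsilon=\lceil4\log\log N\rceil/N$. There is a noiseless family $\mathcal Y$ of rank at most $\log_2N$ on which a uniform sequential estimator with budget $N$ has variance at most $\epsilon^2$. Every uniform monotone procedure that is $\epsilon$-accurate on $\mathcal Y$ has budget*
$$K\ge cN\frac{\sqrt{\log N}}{\log\log N}.$$

*(c) (Black-box fitting.) Let $1/N\le\epsilon\le c/\sqrt N$. There is a family of row–routine pairs on which a uniform sequential estimator with budget $N$ and one call to the routine has variance at most $\epsilon^2$. Every wrapper that is $\epsilon$-accurate on these pairs, with budget $K$ and at most $Q$ calls, satisfies*
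$$K\ge c/\epsilon^2\qquad\text{or}\qquad Q\ge c\,e^{c\epsilon N}.$$

Part (a) matches Theorem 2(a) up to $\sqrt{\log N}$. Hence adaptive example selection, the extension proposed in [1], can give savings of which a monotone procedure keeps only about the square root. Part (b) shows that monotonicity has an unbounded cost even under uniform sampling.

Part (c) shows that Theorem 2 has no efficient black-box implementation. At $\epsilon=N^{-3/4}$, for example, a wrapper with polynomially many refits needs order $N^{3/2}$ evaluations, as many as the sample mean.

The first bound also applies to selection. A *certification rule* for two models returns a model or abstains. On every matrix, it must return a strictly worse model with probability at most $0.01$.

**Corollary 2.** *Take $N$, $\epsilon$ and $\mathcal Y$ as in Theorem 4(a). Require a certification rule to return the better model with probability at least $0.99$ whenever both rows lie in $\mathcal Y$ and their means differ by at least $25\epsilon$. A budget of $2N$ suffices. For monotone rules, $c\sqrt{N/\log N}/\epsilon$ is necessary and $C\sqrt N/\epsilon$ is sufficient.*

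## 5 Conclusions and Future Work

We studied the cost of ensuring that a correct answer never hurts a model in prediction-powered evaluation. Relative to uniform sequential estimators, the worst-case cost is at most logarithmic. Relative to adaptive ones it is polynomial, and we determined it up to a logarithmic factor.

Our results have three limitations. First, logarithmic gaps remain. The adaptive bounds differ by $\sqrt{\log N}$, and the worst-case overhead for uniform sampling lies between $\sqrt{\log N}/\log\log N$ and $\log N$. Second, the upper bounds count LLM calls only. The dictionary in Corollary 1 is exponential in $r$, the constants are large, and we report no experiments. Theorem 4(c) does not exclude an efficient method that uses the factors directly. Finally, Theorem 3 keeps the example factors fixed, as the implementation in [1] does. Monotone selection with factors learned from the competing models remains open.

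## A Proofs

### A.1 Proof of Lemma 1

Given $B$, the lists $A$ and $A'$ are exchangeable. Thus $\Phi(A,A';B)-\Phi(A',A;B)$ has mean zero, and $\mathbb EF(A;B)=|A|\mu(y)$. The same argument applies to $F(B;A)$, which proves unbiasedness.

Now treat the score at each drawn position as a separate variable in $[0,1]$. Consider a position of $B$ with index $j$. The derivative of $\Phi(A,A';B)$ in this variable is $\bar p_j-y_j$, where $\bar p_j\in[0,1]$ is a weighted average of the values $p_j$. The same holds for $\Phi(A',A;B)$ with a different average. The derivative of $F(A;B)$ therefore lies in $[-\frac12,\frac12]$.

The variable enters $F(B;A)$ only through $y(B)$, with derivative $1$. The total derivative lies in $[\frac12,\frac32]$. Positions of $A$ are handled symmetrically. ∎

### A.2 Proof of Theorem 1

We use two standard inequalities. Let $Z$ be a bounded function of independent variables, and let $Z^{(k)}$ be its value after resampling the $k$-th variable. Set $\Gamma=\sum_k\mathbb E'(Z-Z^{(k)})^2$, where $\mathbb E'$ averages over the resampling. Then

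$$\operatorname{Var}Z\le\tfrac12\mathbb E\Gamma,\qquad\mathbb Ee^{\zeta(Z-\mathbb EZ)}\le\mathbb Ee^{2\zeta^2\Gamma}\quad\text{for all real }\zeta.\tag{3}$$

The first is the Efron–Stein inequality. The second is [19, Theorem 2] with $\theta=1/(2|\zeta|)$.

We analyze $F(A;B)$ for any lengths $a=|A|$ and $b=|B|$ with $a+b=K$ and $a,b\ge\beta^2K$. This covers both terms of (2). Write $\mu=\mu(y)$ and $\ell=\ell_y$.

**Reduction to residuals.** For $p\in\mathcal P$, let $e^p=y-p$ and define

$$\eta_p=e^p(A)-e^p(A')-\tfrac12L_B(p),\qquad\Psi(A,A')=\tau\log\sum_pw(p)e^{\eta_p/\tau}.$$

Then $\Psi(A,A')=\Phi(A,A';B)+y(A)-y(A')$. Consequently,

$$F(A;B)-a\mu=\mathbb E[\Theta\mid A,B],\qquad\Theta=\tfrac12\big(\Psi(A,A')-\Psi(A',A)\big).$$

Let $\langle\cdot\rangle$ denote the average over $p$ with weights proportional to $w(p)e^{\eta_p/\tau}$. Replacing an index $j$ of $A$ or $A'$ by $j'$ changes $\Psi$ by $\tau\log\langle e^{\pm\delta_p/\tau}\rangle$, where $\delta_p=e^p_{j'}-e^p_j\in[-2,2]$. By Jensen's inequality, this change is at least $-\langle|\delta_p|\rangle$. It is at most $\tau\langle e^{|\delta_p|/\tau}-1\rangle\le e^{2/\tau}\langle|\delta_p|\rangle$.

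Define $g^p_j=\frac1n\sum_{j'}(e^p_j-e^p_{j'})^2$ and $G_p=g^p(A)+g^p(A')$. Taking $Z=\Psi$ in (3), conditionally on $B$, we have

$$\Gamma\le e^{4/\tau}\langle G_p\rangle.\tag{4}$$

Note that $0\le g^p_j\le4$. For uniform $j$, the mean of $g^p_j$ is at most $2\ell(p)$, so its second moment is at most $8\ell(p)$.

**Bounding $\langle G_p\rangle$.** Set

$$s=\frac{(1-\beta)b}{8a\tau},\qquad Y=\sum_pw(p)e^{\eta_p/\tau+sG_p}.$$

Each exponent is a sum of independent terms, one per position, and each term has absolute value at most $1$. For such a term $X$, we have $\log\mathbb Ee^X\le\mathbb EX+\mathbb EX^2$. The contributions that are odd in $e^p$ cancel between $A$ and $A'$. Hence

$$\log\mathbb Ee^{\eta_p/\tau+sG_p}\le\ell(p)\Big[4as-\frac b{2\tau}+\frac{2a+b/4}{\tau^2}+16as^2\Big]\le\ell(p)\Big[-\frac{\beta^3K}{2\tau}+\frac K{\beta^2\tau^2}\Big].$$

The last expression equals $-\beta^8K\ell(p)/16$, so (1) gives $\mathbb EY\le1$.

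Fix $p^*\in\mathcal P$. By Jensen's inequality,

$$e^{s\langle G_p\rangle}\le\langle e^{sG_p}\rangle\le\frac{Y}{w(p^*)e^{\eta_{p^*}/\tau}}.\tag{5}$$

Take logarithms and then expectations. Since $\mathbb E\eta_{p^*}=-b\ell(p^*)/2$ and $s\ge c_\beta$, we get

$$\mathbb E\langle G_p\rangle\le\frac{4a\ell(p^*)}{1-\beta}+C_\beta\log\frac1{w(p^*)}.\tag{6}$$

The same termwise estimate gives $\log\mathbb Ee^{-\eta_{p^*}/\tau}\le K\ell(p^*)$. Choose $p^*$ to attain $D(y)$, take square roots in (5), and apply Cauchy–Schwarz. This yields

$$\mathbb Ee^{s\langle G_p\rangle/2}\le e^{D(y)/2}.\tag{7}$$

**Part (i).** Condition on $B$. The projections $\mathbb E[\Theta\mid A]$ and $\mathbb E[\Theta\mid A']$ are centered and independent. By antisymmetry, they have equal variance. Therefore

$$2\operatorname{Var}(F\mid B)\le\operatorname{Var}(\Theta\mid B)\le\operatorname{Var}(\Psi\mid B)\le\tfrac12\mathbb E[\Gamma\mid B].$$

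The conditional mean of $F$ is the constant $a\mu$. Thus (4) and (6) give

$$\operatorname{Var}F(A;B)\le\frac{e^{4/\tau}}{1-\beta}\,a\,\ell(p^*)+C_\beta\log\frac1{w(p^*)}.$$

Add the standard deviations of the two terms in (2), using $\sqrt{|A|}+\sqrt{|B|}\le(1+\sqrt2\beta)\sqrt K$. Then apply $(x+z)^2\le(1+\beta)x^2+(1+1/\beta)z^2$. The resulting coefficient of $\ell(p^*)/K$ is

$$\frac{e^{\beta^5}(1+\beta)(1+\sqrt2\beta)^2}{1-\beta}\le1+10\beta.$$

The inequality holds because the left side is convex in $\beta$ and satisfies it at $\beta=0$ and $\beta=1/4$.

**Part (ii).** Given $B$, the two terms of $\Theta$ have the same law. Convexity and (3) imply

$$\mathbb Ee^{\zeta(F-a\mu)}\le\mathbb Ee^{\zeta\Theta}\le\mathbb Ee^{2\zeta^2\Gamma}.$$

For $|\zeta|\le c_\beta$, we have $4\zeta^2e^{4/\tau}/s\le1$. Then (4), (7) and Jensen's inequality bound the right side by $e^{C_\beta\zeta^2D(y)}$. By Cauchy–Schwarz, a bound of the same form holds for $K(\hat\mu-\mu)$. Chernoff's inequality proves (ii).

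**Part (iii).** Let $L=L_A+L_B$ and $\hat D=\min_p\{L(p)+\log(1/w(p))\}$. Clearly $\mathbb E\hat D\le D(y)$. Since $\mathbb Ee^{-L(p)}\le e^{-(1-1/e)K\ell(p)}$, condition (1) gives

$$\mathbb E\sum_pw(p)e^{K\ell(p)/2-L(p)}\le1.$$

By Markov's inequality, with probability at least $1-e^{-x}$, all $p$ satisfy $K\ell(p)/2\le L(p)+\log(1/w(p))+x$. On this event, $D(y)\le3\hat D+2x$.

Combining this with (ii), there is a constant $C'\ge1$, depending only on $\beta$, such that

$$|\hat\mu-\mu|\le\hat W:=\frac{C'}K\sqrt{x(\hat D+C'^2x)}$$

with probability at least $1-3e^{-x}=1-\delta$. Jensen's inequality gives the stated bound on the expected length.

Changing the score at one drawn position changes $\hat D$ by at most $1$, and hence changes $K\hat W$ by at most $1/2$. By Lemma 1, both endpoints $\hat\mu\pm\hat W$ are monotone. ∎

### A.3 Proof of Corollary 1

The functions $j\mapsto\sigma(u^\top v_j)$ form a class of pseudo-dimension at most $r$. By [20], a $[0,1]$-valued class of pseudo-dimension at most $r$ has an $L_1$ cover of radius $1/K$ and size at most $e(r+1)(2eK)^r$.

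Let $\mathcal P$ consist of the vectors $z+\lambda q$, clipped to $[0,1]$. Here $q$ ranges over this cover, and $z\in[-1,1]$ and $\lambda\in[0,1]$ range over grids of mesh $1/K$. Take $w=1/|\mathcal P|$, so that $\log(1/w)\le Cr\log K$.

The residual variance is the squared loss at the best offset, and that offset lies in $[-1,1]$. Clipping does not increase the loss, and the loss is $2$-Lipschitz in $L_1$ on $[0,1]^n$. Hence some $p\in\mathcal P$ has $\ell_y(p)\le v(y)+C/K$. Apply Theorem 1. ∎

### A.4 Proof of Theorem 2

All distances below are $\ell_1$ distances divided by $n$. For binary $p$, the distance from $y$ to $p$ equals $\ell_y(p)$.

**A small variance gives a short list of good predictions.** Fix $y\in\mathcal Y$, and let $\nu_t$ be the conditional variance of $\hat\theta_t$. Martingale increments are orthogonal, so $\sum_{t:\alpha_t>0}\alpha_t^2\mathbb E\nu_t\le\epsilon^2$.

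Add to the seed an independent step $t$, drawn with probability proportional to $\alpha_t^2$. Since $\sum_t\alpha_t^2\ge1/N$, we have $\mathbb E\nu_t\le N\epsilon^2$. Thus $\nu_t\le4N\epsilon^2$ with probability at least $3/4$.

Suppose that this event occurs. Let $U$ be the unobserved set at step $t$, and put $e=y-p^t$ and $\bar e=\mu(e)\in[-1,1]$. By Cauchy–Schwarz,

$$\sum_{j\in U}\Big|\frac{e_j}n-\bar e\,q^t_j\Big|\le\Big[\sum_{j\in U}q^t_j\Big(\frac{e_j}{nq^t_j}-\bar e\Big)^2\Big]^{1/2}=\sqrt{\nu_t}.$$

Consider the vectors $p^t+nzq^t$, with $z$ in a grid of mesh $\epsilon$ on $[-1,1]$. This list has at most $3/\epsilon$ members. One of them lies within $\xi=3\sqrt N\epsilon$ of $y$.

In case (b), we use a different list. Here $|U|\ge n/2$. For $z^*=n\bar e/|U|\in[-1,1]$,

$$\frac1n\sum_{j\in U}(e_j-z^*)^2=\frac n{|U|}\nu_t\le2\nu_t.$$

For each $z\in\{-1,-\frac34,\dots,1\}$, round $p^t_j+z$ to the nearer of $0$ and $1$ on $U$, and keep the observed scores elsewhere. For the value of $z$ closest to $z^*$, a rounding error at $j$ implies $|e_j-z^*|\ge3/8$. One of these nine vectors therefore lies within $\xi=60N\epsilon^2$ of $y$.

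In either case, the list is determined by the seed and the string of $N$ answers. We say that a row is *captured* if the run on that row produces a list member within $\xi$ of it. Each row of $\mathcal Y$ is captured with probability at least $3/4$.

**The dictionary.** Let $\mathcal P$ be a maximal subset of $\mathcal Y$ whose pairwise distances exceed $2\xi$. Every $y\in\mathcal Y$ has $\ell_y(p)\le2\xi$ for some $p\in\mathcal P$. Moreover, any vector lies within $\xi$ of at most one member of $\mathcal P$. We apply Theorem 1 with $\beta=1/4$.

**Part (a).** For each seed, at most $2^N\cdot3/\epsilon$ members of $\mathcal P$ are captured. Averaging over the seed gives $|\mathcal P|\le4\cdot2^N/\epsilon$. With $w=1/|\mathcal P|$, every $y\in\mathcal Y$ satisfies

$$\frac{D(y)}{K^2}\le\frac{6\sqrt N\epsilon}K+\frac{CN}{K^2}.$$

**Part (b).** We may take the sampled positions to be the first $N$ entries of a random permutation contained in the seed. Fix any row $y$, not necessarily in $\mathcal Y$. Let $\mathcal P_x$ contain the members of $\mathcal P$ within distance $x$ of $y$.

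By Markov's inequality, a given $p\in\mathcal P_x$ differs from $y$ in at most $4xN$ sampled positions with probability at least $3/4$. With probability at least $1/2$, this happens and $p$ is captured. For each seed, there are at most $(N+1)^{4xN}$ such answer strings, and each captures at most nine members. Hence

$$|\mathcal P_x|\le18(N+1)^{4xN}.$$

Write $c_0=\beta^8/16$. If $c_0K\ge8N\log(N+1)$, then

$$\sum_{p\in\mathcal P}e^{-c_0K\ell_y(p)}=\int_0^\infty c_0Ke^{-c_0Kx}|\mathcal P_x|\,dx\le36.$$

Thus the constant weight $w=1/36$ satisfies (1). Every $y\in\mathcal Y$ then has

$$\frac{D(y)}{K^2}\le\frac{120N\epsilon^2}K+\frac{\log36}{K^2}.$$

In both parts, the stated budget with a large enough constant makes $(D(y)+1)/K^2$ smaller than any prescribed constant multiple of $\epsilon^2$. Theorem 1(i) gives the variance bound. Theorem 1(iii) and Markov's inequality give the interval. ∎

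### A.5 Proof of Theorem 3

Fix the draws for every model and round in advance, and raise entries in the winner's row. By Lemma 1, its estimates do not decrease. All other estimates are unchanged. By induction, the same models survive each round, which proves monotonicity.

Consider a round with $m'\ge2$ models that include $i^*$. Let $k=\lceil m'/4\rceil$, and let $\Delta$ be the $k$-th smallest gap among all suboptimal models. If $i^*$ is dropped, then at least $m'/2$ other models have estimates at least as large as its own. At least $m'/4$ of these have gap at least $\Delta$.

For any one such model, one of the two estimates must err by at least $\Delta/2$. By Theorem 1(ii) and Corollary 1, this has probability at most

$$4\exp\Big(-\frac{cK^2\Delta^2}{Kv+r\log T+K\Delta}\Big).$$

By Markov's inequality, $i^*$ is dropped with at most four times this probability.

Finally, $K\ge T/(8Rk)$, $k/\Delta^2\le H_1$ and $k/\Delta\le\tilde H$. Hence $K\Delta^2\ge T/(8RH_1)$ and $K\Delta\ge T/(8R\tilde H)$. A union bound over the rounds completes the proof. ∎

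### A.6 Proof of Lemma 2

Run the procedure on $y$ and on $y^+$ with the same seed.

For an estimator $f$, the difference $f(y^+)-f(y)$ is nonnegative by monotonicity. Its mean is at most $\epsilon$ by unbiasedness. It therefore exceeds $100\epsilon$ with probability at most $0.01$. Chebyshev's inequality gives $P(|f(y)-\mu(y)|>10\epsilon)\le0.01$, and the claim follows.

Now consider an interval with lower endpoint $f$. If $\mu(y)>\mu_0+110\epsilon$, then $f(y^+)\ge f(y)\ge\mu(y)-\epsilon>\mu_0$ with probability at least $0.98$. If $\mu(y)<\mu_0-110\epsilon$, then coverage on $y^+$ gives $f(y^+)\le\mu(y^+)<\mu_0$ with probability at least $0.99$. ∎

### A.7 Proof of Theorem 4

Each construction hides independent fair bits $X_1,\dots,X_d$. Let $Z=\sum_bX_b-d/2$. A *transcript* $\mathcal T$ consists of the seed and the answers that the procedure reads.

**Lemma 3.** *Suppose that the bits are independent given $\mathcal T$. Let $\pi_b=P(X_b=1\mid\mathcal T)$ and $J=\sum_b\mathbb E(\pi_b-\frac12)^2$. If $J\le d/400$, then every $\mathcal T$-measurable test $\psi$ differs from $\mathbf 1\{Z>0\}$ with probability greater than $0.05$.*

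*Proof.* Let $\omega=\sqrt d/2$ be the standard deviation of $Z$. Conditional independence and the law of total variance give $\operatorname{Var}(\mathbb E[Z\mid\mathcal T])=J\le\omega^2/100$. Hence $\mathbb E[(2\psi-1)Z]\le\omega/10$.

Since $\mathbb EZ^4\le3\omega^4$, Hölder's inequality gives $\mathbb E|Z|\ge\omega/\sqrt3$. If the test errs with probability $p$, then Cauchy–Schwarz gives $\mathbb E[(2\psi-1)Z]\ge\omega/\sqrt3-2\omega\sqrt p$. Comparing the two bounds yields $p>0.05$. ∎

Set $C_0=25000$. In each construction, the random row $y$ will satisfy

$$|\mu(y)-\mu_0-\kappa Z|\le\epsilon,\qquad\kappa\sqrt d\ge C_0\epsilon\tag{8}$$

for some fixed $\mu_0$ and $\kappa$. Also, $d\to\infty$ as $N\to\infty$. By the central limit theorem, $|Z|>\sqrt d/200$ with probability at least $0.99$ for large $d$. On this event, $\mu(y)-\mu_0$ has the sign of $Z$ and absolute value greater than $110\epsilon$.

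For $y^+$ as in Lemma 2, the test $\psi$ run on $y^+$ therefore recovers $\mathbf 1\{Z>0\}$ with error at most $0.03$. By Lemma 3, its transcript must have $J>d/400$.

**Part (a).** Let $d=2\lfloor N/(8\log_2N)\rfloor$. Let $M$ be the largest power of two that is at most $1/(2C_0\epsilon\sqrt d)$. For large $N$, we have $1\le M\le N/2$. Put $k=1+\log_2M$, so that $dk\le N/4$.

Rows are indexed by $z=(z_1,\dots,z_d)$, with each block $z_b\in\{0,1\}^k$. The benchmark has two kinds of examples:

- There are $dk$ *bit examples*, whose scores are the bits of $z$.
- For each block $b$ and each of the $M$ strings $x\in\{0,1\}^k$ that begin with $1$, there are $h$ copies of a *pattern example*. Its score is $\mathbf 1\{z_b=x\}$.

Thus $n=dk+dMh$. Choose $h\ge N$ large enough that $dk/n\le\epsilon$.

Every score is a threshold of an affine function of $z$, because the Hamming distance from $z_b$ to $x$ is affine in $z$. The family is therefore noiseless of rank $dk+1\le N$. A sequential estimator can read the bit examples during its warm-up and then predict the row exactly. It has zero variance.

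Draw $z$ uniformly, and let $X_b$ be the first bit of $z_b$. Fix a row $y^\circ\in\mathcal Y$ with $Z=0$, and set $\mu_0=\mu(y^\circ)$. Then (8) holds with $\kappa=h/n\ge1/(2dM)$. Obtain $y^+$ by setting all bit examples to $1$. This raises the mean by at most $\epsilon$.

Given the seed, each transcript on $y^+$ imposes separate constraints on the blocks. The blocks therefore remain conditionally independent. Suppose that $q$ distinct patterns of block $b$ have been read and all had score $0$. Then $\pi_b=(M-q)/(2M-q)$, and

$$(\pi_b-\tfrac12)^2\le\frac q{4M}.$$

Such blocks contribute at most $K/(4M)$ to $J$ in total.

A new pattern in such a block has score $1$ with conditional probability $1/(2M-q)\le1/M$. The expected number of blocks in which a $1$ is found is thus at most $K/M$, and each contributes $1/4$.

It follows that $J\le K/(2M)$. Hence $K>dM/200\ge c\sqrt d/\epsilon$, as claimed.

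**Part (b).** Let $d=\lfloor\frac12\log_2N\rfloor$, $n=N^2$, $h=\epsilon n$ and $g=\lceil C_0h/\sqrt d\rceil$. Rows are indexed by $z\in\{0,1\}^d$.

The benchmark has $g$ copies of each of $d$ bit examples, with scores $z_b$. For each $x\in\{0,1\}^d$, it has $h$ copies of a pattern example with score $\mathbf 1\{z\ne x\}$. For large $N$, these occupy at most $n$ positions. The remaining examples always have score $0$. The family is noiseless of rank $d+1$.

The sequential estimator uses $\lfloor N/2\rfloor$ uniform steps as a warm-up and gives equal weights to the remaining steps. If the warm-up finds a failed pattern example, it determines $z$ and predicts the row exactly. The probability that it finds none is at most

$$(1-\epsilon)^{\lfloor N/2\rfloor}\le1/\log N.$$

In that event, it predicts $1$ on the unobserved pattern examples and $0$ on the other unobserved examples. This is wrong on a fraction at most $(dg+h)/n\le C\epsilon\sqrt{\log N}$ of the benchmark, which also bounds each conditional variance. The overall variance is at most $C\epsilon/(N\sqrt{\log N})\le\epsilon^2$ for large $N$.

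Draw $z$ uniformly and take $X_b=z_b$. Then (8) holds with $\kappa=g/n$ and $\mu_0=\mathbb E\mu(y)$. Obtain $y^+$ by raising the $h$ failed pattern examples, which adds exactly $\epsilon$ to the mean.

On $y^+$, only the bit examples carry information. A uniform procedure sees each bit with probability at most $K\kappa$, so $J\le dK\kappa/4$. Hence

$$K>\frac1{100\kappa}\ge\frac{c\sqrt d}{\epsilon}\ge cN\frac{\sqrt{\log N}}{\log\log N}.$$

**Part (c).** Let $n=d=\lfloor(C_0\epsilon)^{-2}\rfloor$. This is at least $2N$ when the constant in the range of $\epsilon$ is small enough.

For a row $y$, define a routine $\mathcal A_y$ as follows. It returns $y$ if all labels in its input agree with $y$ and at least $N/8$ distinct examples are labeled $1$. Otherwise, it returns the zero vector. The family consists of the pairs $(y,\mathcal A_y)$ with $\mu(y)\ge1/3$.

By Hoeffding's inequality, a uniform warm-up of $\lfloor N/2\rfloor$ steps makes this routine return $y$ except with probability $e^{-cN}$. One call thus gives a sequential estimator with variance at most $e^{-cN}\le\epsilon^2$.

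Draw $y$ uniformly from $\{0,1\}^n$ and take $X_b=y_b$. Then (8) holds with $\mu_0=1/2$ and $\kappa=1/n$. For large $N$, the pair lies outside the family with probability at most $0.005$.

Obtain $y^+$ by raising each zero independently with probability $\alpha=\epsilon/100$. By Markov's inequality, the mean rises by more than $\epsilon$ with probability at most $0.005$. Apply Lemma 2 with the routine $\mathcal A_y$ held fixed. The test run on $y^+$ with this routine recovers $\mathbf 1\{Z>0\}$ with error at most $0.04$.

Compare this with the *null run*, which uses the same seed and the same row $y^+$, but a routine that always returns zero. The calls of the null run are determined by the seed and $y^+$. Given these, $y$ is zero wherever $y^+$ is zero. Each other entry of $y$ equals $1$ independently with probability $1/(1+\alpha)$.

Each call of the null run therefore meets the condition under which $\mathcal A_y$ returns $y$ with probability at most

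$$(1+\alpha)^{-N/8}\le e^{-\epsilon N/1600}.$$

If $Q\le0.005\,e^{\epsilon N/1600}$, the two runs coincide except with probability $0.005$. The null run then has error at most $0.045$.

The null run reads at most $K$ of the independent coordinates of $y^+$, so its transcript has $J\le K/4$. Lemma 3 forces $K>n/100\ge c/\epsilon^2$. ∎

### A.8 Proof of Corollary 2

**An unrestricted rule.** For each model, read the bit examples and predict the corresponding row of $\mathcal Y$. Check this prediction on $\lceil N/2\rceil$ independent uniform examples. Return the model with the larger predicted mean if both checks find no mistake and the predicted gap exceeds $24/N$. Otherwise, abstain.

A prediction that is wrong on more than a $12/N$ fraction passes its check with probability at most $e^{-6}$. The rule therefore errs with probability at most $2e^{-6}<0.01$ on every matrix. It always succeeds on the required pairs, and it uses at most $2N$ calls.

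**A monotone rule.** Apply Theorem 1(iii) with $\beta=1/4$, $\delta=0.001$, $\mathcal P=\mathcal Y$ and equal weights $1/|\mathcal Y|$. Then $D(y)\le N$ on $\mathcal Y$. With $K=C\sqrt N/\epsilon$, each interval has length at most $\epsilon$ with probability at least $0.999$ on $\mathcal Y$.

Return a model if its lower endpoint exceeds the other model's upper endpoint, and abstain otherwise. This rule is monotone and meets both probability requirements.

**The lower bound.** Use $y$, $y^+$ and $y^\circ$ from the proof of Theorem 4(a). Let $\psi$ indicate that a given monotone rule returns the first model when the second row is $y^\circ$.

If $\mu(y)>\mu_0+110\epsilon$, the rule returns the first model on $(y,y^\circ)$ with probability at least $0.99$. By monotonicity, it also does so on $(y^+,y^\circ)$. If $\mu(y)<\mu_0-110\epsilon$, then $y^+$ is strictly worse than $y^\circ$, so it is returned with probability at most $0.01$.

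Thus $\psi$ satisfies the conclusion of Lemma 2. Queries to the fixed row $y^\circ$ reveal nothing about $z$, and the remainder of the proof of Theorem 4(a) applies unchanged. ∎
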